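# Variance Analysis of Partial Mixture Schemes: A Sharp Leave-One-Out Inequality for the Balance Heuristic

Claude

*Autonomous unpublished manuscript*

*Abstract*: The balance heuristic in multiple importance sampling (MIS) weights each sample by a mixture of proposal densities. We study how its variance depends on the number of proposals pooled in that mixture. The setting is that of unnormalized estimators, positive proposals, finite variances and one independent sample per selected proposal. We prove that the variance with $M\ge3$ proposals is at most $1-1/(M-1)^2$ times the average of the variances with one proposal left out, and that this constant is the best possible for every $M$. Hence the variance never increases with the number of randomly selected proposals, whether selection is with or without replacement. We then show that a published ordering, by which the full mixture is never worse than a partial deterministic mixture, is false, and we determine what replaces it. For every nontrivial fixed partition of the proposals, the full mixture can be worse by an unbounded factor. For a uniformly random partition of $N$ proposals into blocks of size $M\ge2$, the worst-case factor is exactly $N^2(M-1)/\{M^2(N-1)\}$.

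## 1. Introduction

Multiple importance sampling (MIS) estimates an integral from samples generated by several proposal densities. Its standard weighting rule is the balance heuristic, or deterministic mixture, which divides the integrand at each sample by a mixture of all the proposals (Veach and Guibas, 1995; Owen and Zhou, 2000). Elvira et al. (2019) call this scheme N3. They show that its variance never exceeds that of the scheme N1, which weights each sample by its own proposal only.

With $N$ proposals, N3 needs $N^2$ density evaluations, and so smaller mixtures are often used. One option is to select some proposals at random and pool only these. This gives the scheme R2 of Elvira et al. (2019), the estimator of Medina-Aguayo and Everitt (2019), and the stochastic MIS of West et al. (2020). Another option is the partial deterministic mixture of Elvira et al. (2015), which splits the proposals into blocks and pools within each block. Both raise the same question: what happens to the variance when more proposals are pooled?

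The existing answers are incomplete. Elvira et al. (2015, Corollary 2) state that every partial mixture has variance between those of N3 and N1, and they recommend forming the blocks at random. Medina-Aguayo and Everitt (2019) give additive variance bounds for proposals bounded away from zero and infinity. Mukerjee and Elvira (2022) express the variance of a sequential scheme, N2, as an average over subsets of proposals. They rank it among the other schemes by the arithmetic mean harmonic mean inequality, and suggest that further progress may need a generalization of the sampling inequality of Hoeffding (1963). The obstacle is that drawing exactly one sample per proposal subtracts a stratification term from the variance, and convexity arguments do not control this term. It is also the reason why other weights can outperform the balance heuristic (Veach, 1997; Grittmann et al., 2019; Kondapaneni et al., 2019).

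This paper gives a sharp answer that retains the stratification term. First, we prove a leave-one-out inequality for the variance of the balance heuristic, with the best constant for every number $M\ge3$ of proposals. It requires only positive proposals and finite variances. Then, we deduce that the variance is monotone in the sample size under any exchangeable selection of proposals. The power heuristic with exponent above one does not have this property. Finally, we show that the stated superiority of N3 over partial mixtures is false. We find all the variance comparisons that do hold between two fixed partitions, and the best constants for uniformly random partitions without singleton blocks. To our knowledge, neither the monotonicity nor these constants were known. The main proof uses a family of test functions chosen so that the unknown means under the reduced mixtures cancel exactly.

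## 2. Mixture estimators

We follow the notation of Mukerjee and Elvira (2022). The quantity to be estimated is $I=\int u(x)dx$, where $u$ may take either sign and the integral is over $\mathcal X$. The proposal densities $q_1,\ldots,q_N$ need not be distinct. Throughout, we assume that
$$q_n(x)>0 \ \text{ on } \mathcal X,\qquad \int\{u^2(x)/q_n(x)\}dx<\infty,\qquad n=1,\ldots,N. \tag{1}$$
A *problem* is a choice of $\mathcal X,u,q_1,\ldots,q_N$ satisfying (1). Suprema of variance ratios are taken over problems for which the denominator is positive.

Let $X_1,\ldots,X_N$ be independent, with $X_n$ drawn from $q_n$. For a nonempty subset $a$ of $\{1,\ldots,N\}$, put
$$Q_a(x)=\sum_{n\in a}q_n(x),\qquad \hat I(a)=\sum_{n\in a}\frac{u(X_n)}{Q_a(X_n)},\qquad V(a)=\mathrm{var}\{\hat I(a)\}. \tag{2}$$
Thus $\hat I(a)$ is the balance heuristic estimator based on the proposals in $a$. In particular, $\hat I_{N3}=\hat I(\{1,\ldots,N\})$ and $\hat I_{N1}=(1/N)\sum_n\hat I(\{n\})$. Applied to the proposals in $a$, the results of Elvira et al. (2019) on these two schemes read as follows.

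**Proposition 1.** *For every nonempty $a$, $E\{\hat I(a)\}=I$, and*
$$V(a)=\int\frac{u^2}{Q_a}\,dx-\sum_{n\in a}\Big(\int\frac{u\,q_n}{Q_a}\,dx\Big)^2\ \le\ \frac1{|a|^2}\sum_{n\in a}V(\{n\}). \tag{3}$$

Our examples use densities with two steps, as does Example 1 of Mukerjee and Elvira (2022). On $\mathcal X=[0,2]$, let $p_b$ be the density equal to $1-b$ on $[0,1]$ and to $b$ on $(1,2]$, where $0<b<1$. A function taking the values $y_1$ and $y_2$ on these two cells has variance
$$b(1-b)(y_1-y_2)^2 \tag{4}$$
under $p_b$. In every example, $u$ is itself a positive density.

## 3. A leave-one-out inequality

Adding a particular proposal, together with its sample, can increase the variance without any multiplicative limit. If $u=q_1\ne q_2$, for instance, then $V(\{1\})=0<V(\{1,2\})$. Our main result shows that no increase is possible on average. Its proof is in the appendix.

**Theorem 1.** *For every problem and every set $a$ of cardinality $M\ge3$,*
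$$V(a)\ \le\ \Big\{1-\frac1{(M-1)^2}\Big\}\,\frac1M\sum_{k\in a}V(a\setminus\{k\}). \tag{5}$$
*For each $M\ge 3$, the constant in braces is the best possible.*

For $M=2$, the best constant is $1/2$, by (3), with equality for identical proposals.

Two familiar arguments do not give (5). The estimator $\hat I(a)$ is in general not the average of the estimators $\hat I(a\setminus\{k\})$, so the usual reasoning for $U$-statistics does not apply. Also, Jensen's inequality shows that the first integral in (3) satisfies (5) with the smaller constant $1-1/M$, but this does not carry over to $V(a)$. The next example shows this, and proves the sharpness asserted in Theorem 1.

**Example 1.** Let $u=q_1=\cdots=q_{N-1}=p_\delta$ and $q_N=p_{1-\eta}$. If $N\notin a$, then $u/Q_a$ is constant and $V(a)=0$. If $N\in a$ and $|a|=M$, then by (4), $V(a)$ equals
$$W_M=\frac{\{(M-1)\delta(1-\delta)+\eta(1-\eta)\}\,(1-\delta-\eta)^2}{\{(M-1)(1-\delta)+\eta\}^2\,\{(M-1)\delta+1-\eta\}^2}. \tag{6}$$
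Take $\eta=\delta^2$ and let $\delta\to0$. Then
$$W_M/\delta\to1/(M-1),\qquad M\ge2. \tag{7}$$
For a set $a$ of size $M\ge3$ containing $N$, the average in (5) is $(M-1)W_{M-1}/M$. By (7), the ratio of $V(a)$ to this average tends to $M(M-2)/(M-1)^2$, which is the constant in (5). □

## 4. Random index selection, with or without replacement

Let $j_1,\ldots,j_K$ be exchangeable random indices in $\{1,\ldots,N\}$, with $K\ge2$. Two cases are of special interest:

(a) Random selection without replacement (RSWoR): $K=N$, and the indices form a uniformly random permutation.

(b) Random selection with replacement (RSWR): the indices are independent and uniform.

Given the indices, draw $Y_1,\ldots,Y_K$ independently, with $Y_n$ from $q_{j_n}$. The balance heuristic based on the first $M$ selections, and its variance, are
$$\hat I_M=\sum_{n=1}^M\frac{u(Y_n)}{q_{j_1}(Y_n)+\cdots+q_{j_M}(Y_n)},\qquad v_M=\mathrm{var}(\hat I_M).$$
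For $M=N$, this is N3 under RSWoR and R2 under RSWR.

The conditional mean of $\hat I_M$ is $I$ for every choice of indices. Hence $v_M$ is the expected conditional variance, and the additional term that Mukerjee and Elvira (2022) identified for N2 does not arise. In particular, under RSWoR,
$$v_M=\binom NM^{-1}\sum_{|a|=M}V(a). \tag{8}$$

**Theorem 2.** (a) *For every problem and every exchangeable selection, $v_2\le v_1/2$, and*
$$(1-1/L)\,v_L\ \le\ (1-1/M)\,v_M,\qquad 2\le M<L\le K. \tag{9}$$
*In particular, $v_1\ge v_2\ge\cdots\ge v_K$.*

(b) *Under* RSWoR*, for any $2\le M<L\le N$, the supremum of $v_L/v_M$ is $(1-1/M)/(1-1/L)$. The same holds under* RSWR *if the supremum is also taken over $N$.*

(c) *Suppose that, for some $R\ge1$,*
$$q_i(x)\le R\,q_k(x)\quad\text{for all } i,k,x. \tag{10}$$
*Then, for every exchangeable selection, $(M+2R-2)\,v_M$ is nonincreasing over $M=1,\ldots,K$.*

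Parts (a) and (c) are proved by conditioning on the indices, and do not use the finiteness of the index set. They therefore hold for any jointly measurable family of positive proposals with $v_1<\infty$. This includes independent selection with unequal probabilities, as in Medina-Aguayo and Everitt (2019), and independent selection from a continuum of proposals.

Part (b) shows that the variance can fall very slowly. For any given $L$, there is a problem in which going from two proposals to $L$ proposals reduces it by a factor of less than two. Part (c) says that, under (10), the usual decay of order $1/M$ is guaranteed once $M$ is of the order of $R$.

Monotonicity is not a general feature of unbiased MIS weights. It fails for the power heuristic of Veach and Guibas (1995), including the customary exponent two.

**Example 2.** For $\beta>1$, the power heuristic on a set $a$ is
$$\sum_{n\in a}\frac{q_n^\beta(X_n)}{\sum_{k\in a}q_k^\beta(X_n)}\cdot\frac{u(X_n)}{q_n(X_n)}.$$
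Let $t$ be an integer so large that $N=\lceil t^\beta\rceil\ge4t$. Take $u=q_1=\cdots=q_{N-1}=p_\delta$ and $q_N=p_{t\delta}$. The variance is zero if $N\notin a$. If $N\in a$ and $|a|=M$, then by (4) the variance divided by $\delta$ tends, as $\delta\to0$, to
$$t\Big(\frac wt-\frac1M\Big)^2+(M-1)\Big(\frac1{t^\beta+M-1}-\frac1M\Big)^2,\qquad w=\frac{t^\beta}{t^\beta+M-1}.$$

For $M=t$, each of the two terms is at most $1/t$. A random set of size $t$ contains $N$ with probability $t/N$, so the corresponding limit under RSWoR is at most $2/N$. For $M=N$, we have $w\ge1/2$, and the first term is at least $1/(16t)$.

Thus the limiting variance with all $N$ proposals is at least $N/(32t)$ times that with only $t$ randomly selected ones. This factor is unbounded in $t$. □

## 5. Partial deterministic mixtures

We now keep all $N$ samples and vary only the weights. For a partition $P$ of $\{1,\ldots,N\}$, the partial deterministic mixture estimator of Elvira et al. (2015, Appendix B) and its variance are
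$$\hat I_P=\sum_{a\in P}\frac{|a|}N\,\hat I(a),\qquad \mathrm{var}(\hat I_P)=\sum_{a\in P}\frac{|a|^2}{N^2}\,V(a). \tag{11}$$
A single block gives N3, and the partition into singletons gives N1. We call every other partition nontrivial.

Corollary 2 of that paper asserts that $\mathrm{var}(\hat I_{N3})\le\mathrm{var}(\hat I_P)\le\mathrm{var}(\hat I_{N1})$ for every $P$. The second inequality follows from (3). The argument for the first treats the block mixtures as proposals. This would be valid if the samples in each block were independent draws from the block mixture. With one sample per proposal, however, both variances are reduced by stratification, and by different amounts. The next result lists all the comparisons that are valid.

**Theorem 3.** *For partitions $P$ and $P'$ of $\{1,\ldots,N\}$, the following are equivalent:*

(i) *$\mathrm{var}(\hat I_P)\le\mathrm{var}(\hat I_{P'})$ for every problem;*

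(ii) *there is a finite $C$ such that $\mathrm{var}(\hat I_P)\le C\,\mathrm{var}(\hat I_{P'})$ for every problem;*

(iii) *every block of $P'$ with two or more members is also a block of $P$.*

*In particular, $\mathrm{var}(\hat I_{N3})/\mathrm{var}(\hat I_{P'})$ is unbounded for every nontrivial $P'$.*

Randomizing the partition makes this ratio bounded. Fix block sizes $M_1,\ldots,M_r$ with sum $N$. Cut a uniformly random permutation, independent of the samples, into consecutive blocks of these sizes, and let $\hat I_{\rm ran}$ be the resulting estimator. When all the blocks have size $M$, we write $\hat I_{[M]}$ instead, so that $\hat I_{[N]}=\hat I_{N3}$.

**Theorem 4.** (a) *If $M_1,\ldots,M_r\ge2$, then for every problem,*
$$\mathrm{var}(\hat I_{\rm ran})\ \ge\ \Big\{\frac{N-1}{N^3}\sum_{l=1}^r\frac{M_l^3}{M_l-1}\Big\}\,\mathrm{var}(\hat I_{N3}). \tag{12}$$
*The constant is the best possible, and it is less than one whenever $r\ge2$.*

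(b) *If $M$ and $L$ divide $N$, and $2\le M<L$, then*
$$\sup\frac{\mathrm{var}(\hat I_{[L]})}{\mathrm{var}(\hat I_{[M]})}=\frac{L^2(M-1)}{M^2(L-1)},\qquad \sup\frac{\mathrm{var}(\hat I_{[M]})}{\mathrm{var}(\hat I_{[L]})}=\infty. \tag{13}$$

(c) *Under* (10)*, for every divisor $M$ of $N$,*
$$\mathrm{var}(\hat I_{N3})\le\{1+2(R-1)/M\}\,\mathrm{var}(\hat I_{[M]}).$$

By (13), N3 loses less than a factor $r$ against a random partition into $r\ge2$ equal blocks of size at least two. For large blocks, it can lose almost this much.

Indeed, in Example 1 with $\eta=\delta^2$ and small $\delta$, the variance of $\hat I_{[M]}$ is nearly proportional to $M^2/(M-1)$. It then increases over the whole range $M\ge2$, so that pairs are the best choice and N3 is the worst in that range. For a numerical check, take $N=4$, $\delta=0.01$ and $\eta=0.0001$. By (6) and (11), every partition into pairs has variance $0.00245$, while $\mathrm{var}(\hat I_{N3})=0.00312$.

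The order $R/M$ in part (c) cannot be improved. In Example 1, take $\delta=\eta=1/N$, so that $R=N-1$. Let $N\to\infty$ through multiples of a fixed $M\ge2$. By (6), $N^2W_N\to1/4$ and $NW_M\to M/(M-1)^2$. Hence
$$\frac1R\cdot\frac{\mathrm{var}(\hat I_{N3})}{\mathrm{var}(\hat I_{[M]})}=\frac{N^2W_N}{R\,M^2W_M}\ \to\ \frac{(M-1)^2}{4M^3}\ \ge\ \frac1{16M}.$$

One might expect Theorem 4 to need only that all pairs of proposals are equally likely to share a block. This is not enough.

**Example 3.** Index $N=49$ proposals by the points of the affine plane over the integers modulo 7. Partition them into seven parallel lines, with the direction chosen uniformly from the eight possibilities. Any two points share a block with probability $1/8$, as they do under a uniformly random partition into blocks of size seven.

Colour the nonzero points with two colours, giving opposite colours to $z$ and $-z$, independently and at random for each such pair. A line that misses the origin contains no such pair, so it is monochromatic with probability $2^{-6}$. There are 48 such lines. Hence there is a colouring in which none of them is monochromatic, and we fix one.

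Assign $p_\eta$ to one colour, $p_{1-\eta}$ to the other, and $p_{2/3}$ to the origin. Let $u=p_{11/21}$. Each line $a$ through the origin has $Q_a=7u$, so $V(a)=0$. Every other line contains both colours, so $V(a)\to0$ as $\eta\to0$, by (4). The sum of all 49 proposals takes the values $73/3$ and $74/3$, and is not proportional to $u$. The sample at the origin therefore contributes a fixed positive amount to $\mathrm{var}(\hat I_{N3})$. Thus N3 loses an unbounded factor against this random partition. □

All the results above concern variances of unnormalized estimators. We do not know whether the sequence $v_M$ is always convex, or whether Theorem 1 has a finite-sample counterpart for self-normalized estimators.

## Appendix: Proofs of theorems

***Proof of Theorem 1.*** Sharpness was shown in Example 1. We prove a slightly more general inequality, (A.9) below, which is also needed for Theorem 2.

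<u>Step 1</u> (notation) Take $a=\{1,\ldots,M\}$. Write $Q=Q_a$, $V=V(a)$ and $T=\sum_kV(a\setminus\{k\})$. Let $E_i$, $\mathrm{var}_i$ and $\mathrm{cov}_i$ refer to the density $q_i$. Define
$$s_k=q_k/Q,\qquad f=u/Q,\qquad f_k=u/(Q-q_k),\qquad c_i=E_i(f).$$
For $i\ne k$, we have $|f|\le|f_k|\le|u|/q_i$. By (1), all the moments below are therefore finite. With $\sum_{i\ne k}$ denoting the sum over ordered pairs of distinct indices,
$$V=\sum_i\mathrm{var}_i(f),\qquad T=\sum_{i\ne k}\mathrm{var}_i(f_k),\qquad f_k=f+s_kf_k. \tag{A.1}$$

For $i\ne k$, let
$$\omega_{ik}=\int(q_iq_k/Q)\,dx=E_i(s_k)=E_k(s_i).$$
Overlap integrals of this kind are familiar from biased sampling models (Gill et al., 1988). Since $q_iq_k/Q\le(q_i+q_k)/4$, we have $0<\omega_{ik}\le1/2$.

Finally, let $\rho\le1$ be a constant such that $s_i(x)+s_k(x)\le\rho$ for all $x$ and all $i\ne k$. The choice $\rho=1$ is always permitted.

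<u>Step 2</u> (two sums of squares) Put
$$D=\sum_{i<k}\omega_{ik}(c_i-c_k)^2,\qquad D^*=\sum_{i<k}\frac{\omega_{ik}}{1-\omega_{ik}}(c_i-c_k)^2.$$
Since $\sum_is_i=1$, at every $x$,
$$\sum_is_i(f-c_i)^2=\Big(f-\sum_is_ic_i\Big)^2+\sum_{i<k}s_is_k(c_i-c_k)^2.$$
Multiplying by $Q$ and integrating gives the first of the following inequalities, and the second is immediate:
$$D\le V,\qquad D\le D^*. \tag{A.2}$$

<u>Step 3</u> (two covariance identities) For $i\ne k$, let $z_{ik}=E_i(s_kf_k)$. By (A.1), $E_i(f_k)=c_i+z_{ik}$. Hence
$$\mathrm{cov}_i(s_k,f_k)=(1-\omega_{ik})z_{ik}-\omega_{ik}c_i. \tag{A.3}$$
Again by (A.1),
$$\mathrm{cov}_i(f,f_k)=E_i\{(f-c_i)(f+s_kf_k)\}=\mathrm{var}_i(f)+E_i\{(f-c_k)s_kf_k\}-(c_i-c_k)z_{ik}.$$
Fix $k$ and sum over all $i$ other than $k$. Because $(Q-q_k)s_kf_k=s_ku=q_kf$, the middle terms add up to $E_k\{(f-c_k)f\}=\mathrm{var}_k(f)$. Thus
$$\sum_{i:\,i\ne k}\mathrm{cov}_i(f,f_k)=V-\sum_{i:\,i\ne k}(c_i-c_k)z_{ik}. \tag{A.4}$$

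<u>Step 4</u> (test functions) The quantity $z_{ik}$ is the change in the mean of the $i$th term when proposal $k$ is deleted. We eliminate it by defining, for $i\ne k$,
$$\theta_{ik}=\frac{c_i-c_k}{1-\omega_{ik}},\qquad h_{ik}=f+\theta_{ik}s_k.$$
Since $\theta_{ki}=-\theta_{ik}$ and $\omega_{ki}=\omega_{ik}$,
$$\sum_{i\ne k}\theta_{ik}\omega_{ik}c_i=D^*. \tag{A.5}$$
Multiply (A.3) by $\theta_{ik}$, sum over ordered pairs, and add the sum of (A.4) over $k$. Every $z_{ik}$ cancels, and (A.5) gives
$$\sum_{i\ne k}\mathrm{cov}_i(h_{ik},f_k)=MV-D^*. \tag{A.6}$$

<u>Step 5</u> (variances of the test functions) We have
$$\mathrm{cov}_i(f,s_k)=\int(fq_iq_k/Q)\,dx-\omega_{ik}c_i.$$
The integral is symmetric in $i$ and $k$. By the antisymmetry of $\theta_{ik}$ and (A.5), it follows that $\sum_{i\ne k}\theta_{ik}\,\mathrm{cov}_i(f,s_k)=-D^*$. Next, using $\rho\le1$,
$$\begin{aligned}\mathrm{var}_i(s_k)+\mathrm{var}_k(s_i)&=\int\frac{q_iq_k}{Q}(s_i+s_k)\,dx-2\omega_{ik}^2\\&\le\rho\,\omega_{ik}(1-2\omega_{ik})\ \le\ \rho\,\omega_{ik}(1-\omega_{ik})^2.\end{aligned} \tag{A.7}$$
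Therefore $\sum_{i\ne k}\theta_{ik}^2\,\mathrm{var}_i(s_k)\le\rho D$. Expanding $\mathrm{var}_i(h_{ik})$ now gives
$$\sum_{i\ne k}\mathrm{var}_i(h_{ik})\le(M-1)V-2D^*+\rho D. \tag{A.8}$$

<u>Step 6</u> (conclusion) Let $\lambda\ge1$. Sum the inequalities $\mathrm{var}_i(f_k-\lambda h_{ik})\ge0$ over ordered pairs. By (A.1), (A.6) and (A.8),
$$T\ge2\lambda(MV-D^*)-\lambda^2\{(M-1)V-2D^*+\rho D\}.$$
The coefficient of $D^*$ is $2\lambda(\lambda-1)\ge0$. Hence, by (A.2),
$$T\ge\{2\lambda M-\lambda^2(M-1)\}V+\{2\lambda(\lambda-1)-\rho\lambda^2\}D. \tag{A.9}$$

Take $\rho=1$ and $\lambda=(M-1)/(M-2)$, which lies in $(1,2]$. The coefficient of $D$ is then $\lambda^2-2\lambda\le0$. Since $D\le V$,
$$T\ge\{2\lambda(M-1)-\lambda^2(M-2)\}V=\frac{(M-1)^2}{M-2}\,V.$$
This is (5). □

***Proof of Theorem 2.*** (a) We average the leave-one-out inequality, as is done for subset entropies in the inequality of Han (1978). Let $3\le M\le K$. Given the indices, apply (5) to the list $q_{j_1},\ldots,q_{j_M}$, in which repetitions are allowed. By exchangeability, each of the $M$ leave-one-out conditional variances has expectation $v_{M-1}$. Hence
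$$v_M\le\frac{M(M-2)}{(M-1)^2}\,v_{M-1},\qquad\text{that is,}\qquad \frac{M-1}M\,v_M\le\frac{M-2}{M-1}\,v_{M-1}.$$
Iteration gives (9). In the same way, (3) gives $v_2\le v_1/2$.

(b) Use Example 1 with $\eta=\delta^2$. Under RSWoR, $v_M=(M/N)W_M$. By (7), as $\delta\to0$,
$$Nv_M/\delta\to M/(M-1),\qquad M=2,\ldots,N. \tag{A.10}$$
So all the inequalities (9) become equalities in the limit, simultaneously.

Under RSWR, fix $\delta$ and $M\ge2$, and let $N\to\infty$. The index $N$ occurs exactly once among $j_1,\ldots,j_M$ with probability $M/N+O(N^{-2})$, and more than once with probability $O(N^{-2})$. The conditional variance depends only on the number of occurrences, is finite, and vanishes if there are none. Thus $Nv_M\to MW_M$, and so $v_L/v_M\to LW_L/(MW_M)$. Now let $\delta\to0$ and use (7).

(c) Put $b=2R-2$, and consider any list of $M\ge3$ of the proposals. By (10), each member is at least $(q_i+q_k)/(2R)$, for any $i$ and $k$. In Step 1 above, we may therefore take
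$$\rho=\frac{2R}{2R+M-2}=\frac{b+2}{M+b},\qquad\text{so that}\qquad \rho-\frac2M=\frac{b(M-2)}{M(M+b)}\ge0.$$
With $\lambda=M/(M-1)$, the right side of (A.9) equals $\lambda^2\{(M-1)V-(\rho-2/M)D\}$. Since $D\le V$,
$$\begin{aligned}\frac TM&\ge\frac M{M-1}\Big\{1-\frac{b(M-2)}{M(M-1)(M+b)}\Big\}V\\&\ge\frac M{M-1}\Big\{1-\frac b{M(M+b-1)}\Big\}V=\frac{M+b}{M+b-1}\,V.\end{aligned}$$
Taking expectations as in (a) gives $(M+b)v_M\le(M-1+b)v_{M-1}$. For $M=2$, this follows from $v_2\le v_1/2$. □

***Proof of Theorem 3.*** Under (iii), each block of $P$ is either a block of $P'$ or a union of singleton blocks of $P'$. Then (i) follows from (3) and (11). Clearly (i) implies (ii).

Suppose that (iii) fails. Let $a$ be a block of $P'$, with $|a|\ge2$, that is not a block of $P$. We show in two cases that (ii) fails.

*Case 1: $a$ has members $i$ and $k$ in different blocks of $P$.* Take $q_i=p_{1/3}$ and $q_k=p_{2/3}$. Let $u$ and all the other proposals equal $p_{1/2}$. Every block of $P'$ has mixture $u$, so $\mathrm{var}(\hat I_{P'})=0$. The block of $P$ containing $i$ has a mixture different from $u$, so $\mathrm{var}(\hat I_P)>0$, by (4).

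*Case 2: $a$ is a proper subset of a block $a^*$ of $P$.* Write $m=|a|-1\ge1$ and $d=|a^*|-|a|\ge1$. Assign $p_{1-\eta}$ to one member of $a$, and $p_\eta$ to the other $m$ members. Let $u$ and all the proposals outside $a$ equal $p_{2/3}$. The blocks of $P'$ other than $a$ then have zero variance.

As $\eta\to0$, the two values of $Q_a$ tend to $m$ and $1$. So $u/Q_a$ stays bounded, and $V(a)\to0$ by (4). Thus $\mathrm{var}(\hat I_{P'})\to0$. It is positive for small $\eta$, because $u/Q_a$ is not constant.

On the other hand, the two values of $u/Q_{a^*}$ tend to $1/(3m+d)$ and $2/(3+2d)$. These differ, since $m\ge1$. The samples from the $d$ proposals in $a^*\setminus a$ therefore keep $V(a^*)$, and hence $\mathrm{var}(\hat I_P)$, bounded away from zero.

The final assertion of the theorem is Case 2 with $P$ consisting of a single block. □

***Proof of Theorem 4.*** The conditional mean of $\hat I_{\rm ran}$, given the partition, is $I$. Also, the $l$th block is a uniformly random set of size $M_l$. By (8) and (11), with $v_M$ referring to RSWoR,
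$$\mathrm{var}(\hat I_{\rm ran})=\sum_{l=1}^r\frac{M_l^2}{N^2}\,v_{M_l},\qquad \mathrm{var}(\hat I_{[M]})=\frac MN\,v_M,\qquad \mathrm{var}(\hat I_{N3})=v_N. \tag{A.11}$$

(a) By (9), $v_{M_l}\ge\{M_l/(M_l-1)\}\{(N-1)/N\}v_N$. Substitution in (A.11) gives (12), and (A.10) shows that the constant cannot be increased.

The constant is the average, with weights $M_l/N$, of the ratios $\phi(M_l)/\phi(N)$, where $\phi(M)=M^2/(M-1)$. Since $\phi$ is strictly increasing for $M\ge2$, this average is less than one when $r\ge2$.

(b) The first supremum follows from (A.11) and Theorem 2(b). For the second, take $q_1=\cdots=q_M=p_\eta$, and let $u$ and the remaining proposals equal $p_{1/2}$. By (4), $V(\{1,\ldots,M\})\to\infty$ as $\eta\to0$, so $v_M\to\infty$. Every set $a$ of size $L$ contains a proposal equal to $u$, so $0<u/Q_a\le1$. Hence $v_L$ stays bounded, and it is positive for $\eta<1/2$.

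(c) By Theorem 2(c), $Nv_N\le(N+2R-2)v_N\le(M+2R-2)v_M$. Divide by $N$ and use (A.11). □

## References

Elvira, V., Martino, L., Luengo, D. and Bugallo, M. F. (2015). Efficient multiple importance sampling estimators. *IEEE Signal Processing Letters* **22**, 1757-1761. Numbering as in arXiv:1505.05391.

Elvira, V., Martino, L., Luengo, D. and Bugallo, M. F. (2019). Generalized multiple importance sampling. *Statistical Science* **34**, 129-155.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Annals of Statistics* **16**, 1069-1112.

Grittmann, P., Georgiev, I., Slusallek, P. and Křivánek, J. (2019). Variance-aware multiple importance sampling. *ACM Transactions on Graphics* **38**(6).

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* **36**, 133-156.

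Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13-30.

Kondapaneni, I., Vévoda, P., Grittmann, P., Skřivan, T., Slusallek, P. and Křivánek, J. (2019). Optimal multiple importance sampling. *ACM Transactions on Graphics* **38**(4).

Medina-Aguayo, F. J. and Everitt, R. G. (2019). Revisiting the balance heuristic for estimating normalising constants. arXiv:1908.06514.

Mukerjee, R. and Elvira, V. (2022). Variance analysis of multiple importance sampling schemes. arXiv:2207.04187.

Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *Journal of the American Statistical Association* **95**, 135-143.

Veach, E. (1997). *Robust Monte Carlo Methods for Light Transport Simulation*. Ph.D. thesis, Stanford University.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. *Proceedings of SIGGRAPH 1995*, 419-428.

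West, R., Georgiev, I., Gruson, A. and Hachisuka, T. (2020). Continuous multiple importance sampling. *ACM Transactions on Graphics* **39**(4).
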